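\documentclass[letterpaper,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}

\renewcommand{\theenumi}{\textit{\roman{enumi}}}

\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{remark}{\sc Remark}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{definition}{\sc Definition}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\mathbf{i}}

\title{Quadratic Gaussian Privacy Games\\ with Unequal Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The quadratic Gaussian privacy game is solved without the assumption that the receiver and the eavesdropper share their side information. A sender, who observes the state and the measurements of all agents, commits to a policy for one noiseless public message. For any number of receivers and eavesdroppers with arbitrary jointly Gaussian measurements, the attainable covariances of the estimates are determined exactly, over all measurable policies. A semidefinite program gives the value of the game, and finitely many further such programs decide whether a Stackelberg equilibrium exists. It always does with one receiver, and it may not with two. A sender who cannot see the noisy measurements of one receiver and one eavesdropper is also considered. Affine policies are then optimal for all linear estimation targets and privacy ratios if and only if the eavesdropper is at least as well informed as the receiver.
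\end{abstract}

\section{Introduction}
A report broadcast in a power grid or a traffic network is heard by parties who already hold different data. An operator has its own meters, a competitor has others, and a data broker may have bought some of both. What the report discloses therefore depends on who is listening. In this paper, we determine the best trade-off between accuracy and privacy that a sender can reach against such an audience, when the variables are Gaussian and the costs are quadratic.

Our starting point is the privacy game of Farokhi, Sandberg, Shames, and Cantoni~\cite{FSSC}. There, a sender helps one receiver to estimate a state while hindering one malicious agent who estimates a correlated private variable. Both listeners hold the same side information, which the sender also sees. The main theorem of~\cite{FSSC} gives an equilibrium in which the estimators are linear and the sender's policy is affine, with gains that solve a nonconvex program. Linear policies were later shown to be optimal among all policies, for scalar variables in~\cite{ALB} and for vectors in~\cite{KGY}. The latter work obtains a closed form from Tamura's solution of Gaussian persuasion~\cite{Tamura}. In these results, both estimates are computed from the same information.

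We remove this restriction. We allow any number of listeners, whose measurements may be equal, nested, overlapping, or linearly dependent. Our main result, Theorem~\ref{tho:main}, concerns a sender who sees these measurements and has a noiseless channel. It describes exactly which covariances of the estimates can be produced, gives the value of the game as a semidefinite program, and decides whether the value is attained. With one receiver, an equilibrium always exists, and only those malicious agents who know all of the receiver's measurements constrain the sender. With two receivers, there may be no equilibrium. Affine policies can fall short by an amount proportional to the dimension. For a sender who cannot see the noisy measurements of two listeners, Theorem~\ref{tho:blind} gives the exact condition under which affine policies are optimal for all targets and privacy ratios.

Using shared data as a key goes back to Shannon~\cite{Shannon} and, in games, to Lehrer and Sorin~\cite{LS}. Finite side information that is correlated with the secret is treated in~\cite{CFG}. The closest work to ours is that of Kuwahara, Mikami, and Yamamoto~\cite{KMY}. They assume that each player's type has a component that remains continuously distributed given the types of all the other players. They show that a public signal then reproduces every outcome of private communication in games with finitely many actions. For a class of games with continuous actions that includes quadratic ones, they approximate these outcomes and so obtain the same optimal value. The outline of our construction, namely a sequence of finite symbols, a rapidly oscillating key, a small correction, and repetition, is also found in their paper. Their assumption fails, however, as soon as one agent's measurement is a function of those of the others, which is already the case in~\cite{FSSC}. Our main theorem needs no such assumption, and it produces real-valued estimates exactly. The new tool is a differential operator that makes the correction for all listeners at once, whether or not they know the key.

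Two further ideas have precedents. Semidefinite descriptions of what \emph{private} signals can achieve in Gaussian games are developed in~\cite{MU}, building on the moment conditions of~\cite{BM}. Our covariance constraints are of the same kind. For listeners who tap subsets of given channels, it is shown in~\cite{BTXZ}, and in earlier work of Galperti and Perego discussed there, that only the pairwise inclusions between these subsets matter. Inclusions play the same role for our value. For attainment they are not enough, because the message itself can give away a listener's key.

Section~\ref{sec:problem} sets up the game. Section~\ref{sec:results} contains the results and their proofs. Examples follow in Section~\ref{sec:example}, and Section~\ref{sec:conclusions} lists what remains open.

\section{Problem Formulation} \label{sec:problem}
A sender broadcasts a message $y$ to $k$ agents. Agent $i$ also has a measurement $z_i$ and wants to estimate a vector $x_i$. We write $\Pi_F$ for the orthogonal projection onto a subspace $F$ and $\im$ for the imaginary unit. For jointly Gaussian vectors, $V_{xw}$ is the cross-covariance of $x$ and $w$, and $V_{xw|z}$ is their cross-covariance given $z$. Matrix inequalities are in the semidefinite order.

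\begin{assumption} \label{assum:Gaussian}
For $1\leq i\leq k$, we have $z_i=C_i\theta$ and $x_i=L_i\theta$, where $\theta\sim\mathcal{N}(0,I_n)$ and the matrices $C_i,L_i$ are arbitrary and commonly known.
\end{assumption}

Every finite family of zero-mean jointly Gaussian vectors has this form, even if its covariance is singular. Let $\mathcal{Z}_i=\range(C_i^\top)$. Then $\mathcal{Z}_i\subseteq\mathcal{Z}_j$ means that agent $j$ can compute $z_i$ from $z_j$.

The sender first announces a policy. It then observes $\theta$ and transmits $y$, after which the agents form their estimates. Thus the sender has access to the side information, as in~\cite{FSSC}. We withdraw this access in Theorem~\ref{tho:blind}.

\subsection{Receivers}
Agent $i$ forms an estimate $\hat{x}_i$ from $(y,z_i)$ by any measurable, possibly randomized, rule. Its cost is $\E\{\|x_i-\hat{x}_i\|_2^2\}$. The sender gives this cost a weight $\alpha_i\in\R$. We call the agent a receiver if $\alpha_i>0$.

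\subsection{Malicious Agents}
An agent with $\alpha_i\leq 0$ is malicious. Its target $x_i$ is private information of the sender, and $-\alpha_i$ is the corresponding privacy ratio. Agents who pool their measurements are modelled by stacking their matrices $C_i$.

\subsection{Sender}
A policy $\gamma$ is a Markov kernel from $\theta$ to a message $y$ in a Euclidean space. It is \emph{affine} if $y=K\theta+v$, where $v$ is a possibly degenerate Gaussian vector independent of $\theta$. The sender's cost is
\begin{align} \label{eqn:cost}
\sum_{i=1}^k\alpha_i\E\{\|x_i-\hat{x}_i\|_2^2\}.
\end{align}
The \emph{two-agent game} has $k=2$, $x_1=x$, $x_2=w$, $\alpha_1=1$, and $\alpha_2=-\delta\leq 0$. The game of~\cite{FSSC} is the two-agent game with $z_1=z_2$.

\subsection{Equilibrium}
\begin{definition} \label{def:eq}
An equilibrium consists of a policy $\gamma^*$ and of estimation rules $\psi_i^*(\gamma)$, one for each agent $i$ and each policy $\gamma$, such that $\psi_i^*(\gamma)$ minimizes the cost of agent $i$ under $\gamma$, and $\gamma^*$ minimizes~\eqref{eqn:cost} given these responses.
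\end{definition}

The best response of agent $i$ is almost surely unique. It is $\hat{x}_i=L_im_i$, where
\begin{align*}
m_i=\E\{\theta\,|\,y,z_i\}.
\end{align*}
We therefore identify an equilibrium with its policy $\gamma^*$. The \emph{value} of the game is the infimum of~\eqref{eqn:cost} over all policies under these responses.

\begin{remark}
The Stackelberg equilibrium of~\cite{FSSC} requires the estimators to be optimal only against $\gamma^*$. Definition~\ref{def:eq} requires this against every policy, so it is the more demanding notion.
\end{remark}

\section{Main Results} \label{sec:results}
Put $m_0=\theta$, and let $X(\gamma)$ be the matrix with blocks $X_{ij}=\E\{m_im_j^\top\}$, $0\leq i,j\leq k$. The error covariance of agent $i$ is $I-X_{ii}$. For $1\leq i,j\leq k$, define the affine functions
\begin{align*}
\ell(X)&=\sum_{i=1}^k\alpha_i\trace\big(L_i(I-X_{ii})L_i^\top\big),\\
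d_{ij}(X)&=\trace\big(C_i(I-X_{jj})C_i^\top\big).
\end{align*}
At $X=X(\gamma)$, these are the sender's cost and the error that agent $j$ makes in estimating $z_i$. Let $\mathcal{X}$ be the set of symmetric block matrices such that, for $1\leq i,j\leq k$,
\begin{subequations} \label{eqn:sdp}
\begin{align}
&X\geq 0,\quad X_{00}=I,\quad X_{i0}=X_{ii},\quad d_{ii}(X)=0, \label{eqn:sdp:a}\\
&X_{ij}=X_{ii}\quad\text{whenever }\mathcal{Z}_i\subseteq\mathcal{Z}_j. \label{eqn:sdp:b}
\end{align}
\end{subequations}
Let $\mathcal{X}^\circ$ consist of those $X\in\mathcal{X}$ that also satisfy
\begin{align} \label{eqn:closure}
X_{ij}=X_{ii}\quad\text{whenever }d_{ij}(X)=0.
\end{align}
Condition~\eqref{eqn:closure} expresses that an agent who ends up knowing $z_i$ knows everything that agent $i$ does.

Every $X\in\mathcal{X}$ factors as $X_{ij}=A_iA_j^\top$, with $A_i\in\R^{n\times N}$ and $N=(k+1)n$. By~\eqref{eqn:sdp:a},
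\begin{align} \label{eqn:error}
I-X_{jj}=(A_0-A_j)(A_0-A_j)^\top\geq 0.
\end{align}
Hence $\mathcal{X}$ is compact and convex, and $d_{ij}\geq 0$ on $\mathcal{X}$.

We will show that $\mathcal{X}^\circ$ is exactly the set that policies can produce. The policy is built from a polynomial, which the first lemma supplies. Here $\partial_\nu$ denotes the derivative in the direction $\nu$.

\begin{lemma} \label{lem:poly}
Let $F_1,\dots,F_k$ be subspaces of $\R^N$, and let $a\in\R^N$. There is a real polynomial $q$ with $q(a)=1$ such that, for every $j$,
\begin{enumerate}
\item $\partial_\nu q(\xi)=0$ for all $\xi\in F_j$ and $\nu\perp F_j$;
\item $q$ vanishes on $F_j$ if $a\notin F_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a subspace $G$, let $\mathcal{I}_G$ be the ideal of $\R[\xi_1,\dots,\xi_N]$ generated by the forms $\nu^\top\xi$ with $\nu\perp G$. Note that $\mathcal{I}_G+\mathcal{I}_H=\mathcal{I}_{G\cap H}$. Put $T_Gq=q\circ\Pi_G$ if $a\in G$, and $T_Gq=0$ otherwise. The linear map $T_G$ annihilates $\mathcal{I}_G$.

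List the distinct intersections of nonempty subfamilies of $F_1,\dots,F_k$ as $G_1,\dots,G_s$. Start with the $r_0$ intersections that do not contain $a$, and order the others by nondecreasing dimension. If $r>r_0$ and $p<r$, then $G_p\cap G_r$ either misses $a$ or is a proper subspace of $G_r$. In both cases it precedes $G_r$ in the list.

We prove by induction on $r=r_0,\dots,s$ that, for every $m\geq 1$, there is a polynomial $q$ with
\begin{align} \label{eqn:induction}
q(a)=1,\qquad q-T_{G_p}q\in\mathcal{I}_{G_p}^m\quad\text{for all }p\leq r.
\end{align}
For $r=r_0$, choose $\nu_p\perp G_p$ with $\nu_p^\top a=1$, and take $q=\prod_{p\leq r_0}(\nu_p^\top\xi)^m$.

Now let $r>r_0$, fix $m$, and put $F=G_r$ and
\begin{align*}
\mathcal{J}=\mathcal{I}_F^m+\prod_{p<r}\mathcal{I}_{G_p}^m.
\end{align*}
We claim that, for some $M\geq m$,
\begin{align} \label{eqn:ideal}
\bigcap_{p<r}\mathcal{I}_{F\cap G_p}^M\subseteq\mathcal{J}.
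\end{align}
This is clear if $\mathcal{J}$ is the whole ring, as it is when $r=1$. Otherwise, we use that a proper ideal of a Noetherian ring is a finite intersection of primary ideals, and that each ideal contains a power of its radical~\cite[Ch.~7]{AM}. Let $\mathcal{Q}$ be a primary component of $\mathcal{J}$. Its radical is prime and contains $\mathcal{J}$, so it contains $\mathcal{I}_F$ and some $\mathcal{I}_{G_p}$ with $p<r$. It therefore contains $\mathcal{I}_{F\cap G_p}$, and $\mathcal{Q}\supseteq\mathcal{I}_{F\cap G_p}^M$ for all large $M$. There are finitely many components, so~\eqref{eqn:ideal} follows.

Take $q$ from the induction hypothesis for $r-1$, with exponent $M$, and put $f=q\circ\Pi_F-q$. Let $H=F\cap G_p$ with $p<r$. Since $H$ precedes $F$, we have $q-T_Hq\in\mathcal{I}_H^M$. Since $H\subseteq F$, composition with $\Pi_F$ fixes $T_Hq$ and maps $\mathcal{I}_H^M$ into itself. Thus
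\begin{align*}
f=(q-T_Hq)\circ\Pi_F-(q-T_Hq)\in\mathcal{I}_H^M.
\end{align*}
By~\eqref{eqn:ideal}, $f=f_1+f_2$ with $f_1\in\mathcal{I}_F^m$ and $f_2\in\prod_{p<r}\mathcal{I}_{G_p}^m$. Define
\begin{align*}
q'=q+f_2=q\circ\Pi_F-f_1.
\end{align*}
The first expression shows that $q'-T_{G_p}q'\in\mathcal{I}_{G_p}^m$ for $p<r$. The second gives $q'-T_Fq'=-f_1\in\mathcal{I}_F^m$ and, as $a\in F$, also $q'(a)=1$. This completes the induction.

Finally, take $r=s$ and $m=2$ in~\eqref{eqn:induction}. On $F_j$, the polynomials $q$ and $T_{F_j}q$ then have the same value and the same gradient. Both assertions follow.
\end{proof}

Call a complex-valued Schwartz function $u$ on $\R^N$ \emph{$F$-balanced} if
\begin{align} \label{eqn:balanced}
\int(\nu^\top\omega)f(\Pi_F\omega)u(\omega)\,\mathrm{d}\omega=0
\end{align}
for all $\nu\perp F$ and all bounded Borel functions $f$. For a probability density, this says that $\E\{\omega\,|\,\Pi_F\omega\}=\Pi_F\omega$. The property is preserved by linear combinations and by complex conjugation. A radial function is $F$-balanced for every $F$, as one sees by reflecting in $F$. Let $\hat{u}(\xi)=\int e^{-\im\xi^\top\omega}u(\omega)\,\mathrm{d}\omega$. By uniqueness of the Fourier transform of measures on $F$, \eqref{eqn:balanced} is equivalent to
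\begin{align} \label{eqn:fourier}
\partial_\nu\hat{u}(\xi)=0\quad\text{for all }\xi\in F\text{ and }\nu\perp F.
\end{align}

The next lemma shows that a function modulated at a high frequency can be made exactly balanced by a small correction.

\begin{lemma} \label{lem:mod}
Let $F_1,\dots,F_k$ and $a$ be as in Lemma~\ref{lem:poly}. Let $g$ be smooth, compactly supported, and $F_j$-balanced for every $j$ with $a\in F_j$. Then there are smooth functions $u_\lambda$, $\lambda>0$, supported in the support of $g$, that are $F_j$-balanced for all $j$ and satisfy
\begin{align*}
\lim_{\lambda\to\infty}\,\sup_\omega\big|e^{-\im\lambda a^\top\omega}u_\lambda(\omega)-g(\omega)\big|=0.
\end{align*}
\end{lemma}

\begin{proof}
With $q$ from Lemma~\ref{lem:poly}, put
\begin{align*}
u_\lambda&=q(-\im\nabla/\lambda)\big[e^{\im\lambda a^\top\omega}g\big]
=e^{\im\lambda a^\top\omega}\,q(a-\im\nabla/\lambda)g.
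\end{align*}
A differential operator does not enlarge supports. Since $q(a)=1$, we have $q(a-\im\nabla/\lambda)g=g+O(1/\lambda)$ uniformly. Moreover, $\hat{u}_\lambda(\xi)=q(\xi/\lambda)\hat{g}(\xi-\lambda a)$, so
\begin{align*}
\partial_\nu\hat{u}_\lambda(\xi)={}&\lambda^{-1}(\partial_\nu q)(\xi/\lambda)\,\hat{g}(\xi-\lambda a)\\
&+q(\xi/\lambda)\,(\partial_\nu\hat{g})(\xi-\lambda a).
\end{align*}
Let $\xi\in F_j$ and $\nu\perp F_j$. The first term vanishes by Lemma~\ref{lem:poly}. If $a\notin F_j$, the second vanishes because $q(\xi/\lambda)=0$. If $a\in F_j$, it vanishes because $\xi-\lambda a\in F_j$ and $g$ is $F_j$-balanced. Hence~\eqref{eqn:fourier} holds.
\end{proof}

We can now move the estimate of each agent from one subspace to a prescribed larger one, using a single public message.

\begin{theorem} \label{tho:public}
Let $\omega\sim\mathcal{N}(0,I_N)$, and let $E_i\subseteq F_i$, $1\leq i\leq k$, be subspaces of $\R^N$ such that, for all $i$ and $j$,
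\begin{align} \label{eqn:compatible}
E_i\subseteq F_j\quad\Longrightarrow\quad F_i\subseteq F_j.
\end{align}
Then there is a Markov kernel from $\omega$ to $y\in\R$ under which $\E\{\omega\,|\,y,\Pi_{E_i}\omega\}=\Pi_{F_i}\omega$ almost surely for every $i$.
\end{theorem}

\begin{proof}
We may assume that some $F_i$ is nonzero. A real vector space is not a finite union of proper subspaces. We can therefore choose $a_i\in E_i$ outside every $F_j$ that does not contain $E_i$. (If $E_i=\{0\}$, there is no such $F_j$, and $a_i=0$.) By~\eqref{eqn:compatible},
\begin{align} \label{eqn:key}
a_i\in F_j\quad\Longrightarrow\quad F_i\subseteq F_j.
\end{align}
Fix a basis of each $F_i$. Consider the finitely many pairs $(i,v)$ in which $v$ is a basis vector of $F_i$, and assign them cyclically to the stages $t=1,2,\dots$.

\emph{The message.} We generate symbols $b_1,b_2,\dots$ in $\mathbb{B}=\{1,\im,-1,-\im\}$. For a word $\sigma\in\mathbb{B}^t$, let
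\begin{align*}
\rho_\sigma(\omega)=\varphi(\omega)\,\mathbb{P}\{(b_1,\dots,b_t)=\sigma\,|\,\omega\},
\end{align*}
where $\varphi$ is the standard Gaussian density. We maintain the invariant
\begin{align} \label{eqn:invariant}
\rho_\sigma=4^{-t}\varphi+\beta_\sigma>0,
\end{align}
where $\beta_\sigma$ is smooth, compactly supported, and $F_j$-balanced for all $j$. It holds for the empty word with $\beta_\sigma=0$.

Suppose that it holds for all $\sigma\in\mathbb{B}^{t-1}$, and let $(i,v)$ be assigned to stage $t$. Put $h(\omega)=\frac12\tanh(v^\top\omega)$. Choose a smooth, radial, compactly supported $\chi_t:\R^N\to[0,1]$ that equals one on the ball of radius $t$ and on the supports of all these $\beta_\sigma$. Set
\begin{align*}
g_\sigma=h\chi_t\rho_\sigma=h\,(4^{1-t}\chi_t\varphi+\beta_\sigma).
\end{align*}
The function in parentheses is $F_j$-balanced for all $j$. If $a_i\in F_j$, then $v\in F_j$ by~\eqref{eqn:key}, so $h$ is a bounded function of $\Pi_{F_j}\omega$ and $g_\sigma$ is $F_j$-balanced. Thus Lemma~\ref{lem:mod} applies to $g_\sigma$ with $a=a_i$.

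There are finitely many words $\sigma$, and each $\rho_\sigma$ is bounded away from zero on the support of $\chi_t$. We can therefore fix one number $\lambda_t$ for which the resulting functions $u_\sigma$ satisfy
\begin{align} \label{eqn:approx}
\sup_\omega\left|e^{-\im\lambda_ta_i^\top\omega}\frac{u_\sigma(\omega)}{\rho_\sigma(\omega)}-h(\omega)\chi_t(\omega)\right|\leq\frac{1}{4t}.
\end{align}
In particular, $|u_\sigma|\leq\frac34\rho_\sigma$. Given $\omega$ and the past word $\sigma$, draw $b_t=b$ with probability
\begin{align} \label{eqn:symbol}
\frac14\left(1+\frac{\re(\bar{b}\,u_\sigma(\omega))}{\rho_\sigma(\omega)}\right).
\end{align}
These four numbers are positive and sum to one. We get $\rho_{\sigma b}=\frac14(\rho_\sigma+\re(\bar{b}u_\sigma))$, so the invariant is preserved. Let $y$ be the number in $[0,1]$ whose $t$th digit in base five is the exponent $c\in\{0,1,2,3\}$ with $b_t=\im^c$. Then $y$ carries the same information as the whole sequence.

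\emph{No agent gains more than prescribed.} By~\eqref{eqn:invariant}, every $\rho_\sigma$ is $F_j$-balanced. This means that $\E\{\omega\,|\,b_1,\dots,b_t,\Pi_{F_j}\omega\}=\Pi_{F_j}\omega$ for all $t$ and $j$. The martingale convergence theorem gives
\begin{align} \label{eqn:nomore}
\E\{\omega\,|\,y,\Pi_{F_j}\omega\}=\Pi_{F_j}\omega.
\end{align}

\emph{Every agent can decode.} Fix a pair $(i,v)$. At the stages assigned to it, put $\zeta_t=2b_te^{-\im\lambda_ta_i^\top\omega}$. Since $a_i\in E_i$, this is a function of $(y,\Pi_{E_i}\omega)$. Because $\sum_{b\in\mathbb{B}}b=\sum_{b\in\mathbb{B}}b^2=0$, formula~\eqref{eqn:symbol} gives $\E\{2b_t\,|\,\omega,\sigma\}=u_\sigma(\omega)/\rho_\sigma(\omega)$. By~\eqref{eqn:approx}, along these stages,
\begin{align*}
\E\{\zeta_t\,|\,\omega,b_1,\dots,b_{t-1}\}\to\tfrac12\tanh(v^\top\omega).
\end{align*}
By the strong law for bounded martingale differences, the running averages of these $\zeta_t$ converge almost surely to the same limit. Doing this for each basis vector $v$ of $F_i$ shows that $\Pi_{F_i}\omega$ is almost surely a function of $(y,\Pi_{E_i}\omega)$. As $E_i\subseteq F_i$, conditioning~\eqref{eqn:nomore} with $j=i$ on $(y,\Pi_{E_i}\omega)$ finishes the proof.
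\end{proof}

Our main theorem solves the game.

\begin{theorem} \label{tho:main}
Under Assumption~\ref{assum:Gaussian}, the following hold for all weights $\alpha_1,\dots,\alpha_k\in\R$.
\begin{enumerate}
\item The set of matrices $X(\gamma)$ produced by policies is exactly $\mathcal{X}^\circ$. Each of them is produced by a scalar message under which $\theta,m_1,\dots,m_k$ are jointly Gaussian.
\item The value of the game is the optimal value of the semidefinite program
\begin{align} \label{eqn:value}
\min_{X\in\mathcal{X}}\ \ell(X).
\end{align}
\item Let $\mathcal{O}_0$ be the set of minimizers in~\eqref{eqn:value}. Obtain $\mathcal{O}_{r+1}$ from $\mathcal{O}_r$ by imposing $X_{ij}=X_{ii}$ for every pair $(i,j)$ such that $d_{ij}$ vanishes on all of $\mathcal{O}_r$. An equilibrium exists if and only if $\mathcal{O}_{k^2}\neq\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
(\textit{i}) Let $X=X(\gamma)$. The error $\theta-m_j$ is orthogonal to every square-integrable function of $(y,z_j)$, and $C_j(\theta-m_j)=0$. This gives~\eqref{eqn:sdp:a}. If $d_{ij}(X)=0$, then $z_i=C_im_j$ almost surely, so $m_i$ is almost surely a function of $(y,z_j)$. Hence $\E\{m_i(\theta-m_j)^\top\}=0$, that is, $X_{ij}=X_{i0}=X_{ii}$. This proves~\eqref{eqn:closure}. It also proves~\eqref{eqn:sdp:b}, because $\mathcal{Z}_i\subseteq\mathcal{Z}_j$ implies $d_{ij}(X)=0$.

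Conversely, let $X\in\mathcal{X}^\circ$, with $X_{ij}=A_iA_j^\top$. The sender draws $\eta\sim\mathcal{N}(0,I_N)$ independently of $\theta$ and forms
\begin{align*}
\omega=A_0^\top\theta+(I-A_0^\top A_0)\eta.
\end{align*}
Since $A_0A_0^\top=I$, the vector $\omega$ is standard Gaussian and $\theta=A_0\omega$. Observing $z_i$ is equivalent to observing $\Pi_{E_i}\omega$, where $E_i=A_0^\top\mathcal{Z}_i$. For any subspaces $F_i\supseteq E_i$ that satisfy~\eqref{eqn:compatible}, Theorem~\ref{tho:public} therefore yields a policy with
\begin{align} \label{eqn:estimates}
m_i=A_0\Pi_{F_i}\omega,\qquad 1\leq i\leq k.
\end{align}

To choose the subspaces, write $i\preceq j$ if $d_{ij}(X)=0$. This relation is reflexive by~\eqref{eqn:sdp:a}. If $i\preceq j$, then~\eqref{eqn:closure} gives
\begin{align*}
X_{jj}-X_{ii}=(A_j-A_i)(A_j-A_i)^\top\geq 0,
\end{align*}
so $d_{lj}(X)\leq d_{li}(X)$ for every $l$. Hence the relation is transitive. Define
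\begin{align*}
F_j=\sum_{i\preceq j}\range(A_i^\top).
\end{align*}
For $i\preceq j$, we have $A_i(A_0-A_j)^\top=X_{i0}-X_{ij}=0$. The rows of $A_0-A_j$ are thus orthogonal to $F_j$, while the rows of $A_j$ lie in $F_j$. It follows that $A_0\Pi_{F_j}=A_j$. By~\eqref{eqn:error}, $d_{ij}(X)$ is then the squared Frobenius norm of $C_iA_0(I-\Pi_{F_j})$. Therefore $E_i\subseteq F_j$ if and only if $i\preceq j$. Reflexivity now gives $E_i\subseteq F_i$, and transitivity gives~\eqref{eqn:compatible}. By~\eqref{eqn:estimates}, there is a policy with $m_i=A_i\omega$ for all $i$, and it produces $X$.

(\textit{ii}) By part~(\textit{i}), it suffices to show that $\mathcal{X}^\circ$ is dense in $\mathcal{X}$. Let $X'$ be the matrix produced by a constant message. Then $X'_{jj}=\Pi_{\mathcal{Z}_j}$, so $d_{ij}(X')>0$ unless $\mathcal{Z}_i\subseteq\mathcal{Z}_j$. For $X\in\mathcal{X}$ and $0<\epsilon\leq 1$, the matrix $(1-\epsilon)X+\epsilon X'$ lies in $\mathcal{X}$ and has the same property, because $d_{ij}$ is affine and nonnegative. For this matrix, \eqref{eqn:closure} follows from~\eqref{eqn:sdp:b}.

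(\textit{iii}) By the first two parts, an equilibrium exists if and only if $\mathcal{O}_0\cap\mathcal{X}^\circ\neq\emptyset$. By~\eqref{eqn:closure} and induction, a matrix in this intersection lies in every $\mathcal{O}_r$.

Conversely, suppose that $\mathcal{O}=\mathcal{O}_{k^2}$ is nonempty. The set of pairs used at step $r$ contains the pairs $(i,i)$ and is nondecreasing in $r$. Once it repeats, the sequence $\mathcal{O}_r$ is constant. There are $k^2$ pairs, so $\mathcal{O}_{k^2+1}=\mathcal{O}$. For each pair, take a maximizer of $d_{ij}$ on the compact convex set $\mathcal{O}$, and let $X\in\mathcal{O}$ be the average of these maximizers. If $d_{ij}(X)=0$, then $d_{ij}$ vanishes on all of $\mathcal{O}$, and so $X_{ij}=X_{ii}$ because $X\in\mathcal{O}_{k^2+1}$. Hence $X\in\mathcal{O}_0\cap\mathcal{X}^\circ$.
\end{proof}

\begin{remark}
Maximizing $d_{ij}$ over $\mathcal{O}_r$ is a semidefinite program, so the exact solutions of $O(k^4)$ such programs decide existence. If all agents have the same side information, then~\eqref{eqn:sdp} forces all blocks other than $X_{00}$ to coincide, and it reduces to $\Pi_{\mathcal{Z}_1}\leq X_{11}\leq I$. After conditioning on $z_1$, this is the program behind the linear solutions of~\cite{Tamura,KGY}.
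\end{remark}

\begin{remark}
Sending only $b_1,\dots,b_t$ gives a policy with a finite alphabet. By martingale convergence in $L^2$, its cost tends to that of the full message as $t\to\infty$. Finite alphabets therefore approach the value~\eqref{eqn:value}. As in~\cite{FSSC}, privacy is measured by the mean square error alone. The construction controls an agent's conditional mean, and other features of its posterior may change.
\end{remark}

With a single receiver, the test for existence is not needed.

\begin{corollary} \label{cor:one}
Let agent $1$ be the only receiver, and let $\mathcal{D}=\{j:\mathcal{Z}_1\subseteq\mathcal{Z}_j\}$.
\begin{enumerate}
\item An equilibrium exists, and it can be chosen so that $\hat{x}_j=\E\{x_j\,|\,z_j\}$ for every $j\notin\mathcal{D}$.
\item If $\mathcal{D}$ contains all agents, there is an affine equilibrium.
\item If $\mathcal{D}=\{1\}$, there is an equilibrium with $\hat{x}_1=x_1$ and $\hat{x}_j=\E\{x_j\,|\,z_j\}$ for all $j\neq 1$. In the two-agent game with $\delta>0$, an affine equilibrium then exists if and only if $V_{xw|z_2}=KV_{z_1w|z_2}$ for some matrix $K$.
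\end{enumerate}
\end{corollary}

\begin{proof}
Let $X$ solve~\eqref{eqn:value}, and define $A_i$, $\omega$, and $E_i$ as above. Put $F_j=E_j+\range(A_1^\top)$ for $j\in\mathcal{D}$, and $F_j=E_j$ otherwise. Condition~\eqref{eqn:compatible} is immediate for $i\notin\mathcal{D}$. If $i\in\mathcal{D}$ and $E_i\subseteq F_j$, then $E_1\subseteq F_j$. This forces $j\in\mathcal{D}$, and hence $F_i\subseteq F_j$. So some policy satisfies~\eqref{eqn:estimates}.

By~\eqref{eqn:sdp:a} and~\eqref{eqn:error}, $(A_0-A_j)A_0^\top C_j^\top=(I-X_{jj})C_j^\top=0$. For $j\in\mathcal{D}$, \eqref{eqn:sdp:b} also gives $A_1(A_0-A_j)^\top=0$. The rows of $A_0-A_j$ are thus orthogonal to $F_j$, and $m_j=A_j\Pi_{F_j}\omega$. Consequently $\E\{m_jm_j^\top\}\leq X_{jj}$, with equality for $j=1$. Since $\alpha_j\leq 0$ for $j\neq 1$, the cost is at most $\ell(X)$. This proves~(\textit{i}). If $\mathcal{D}$ contains all agents, the affine message $y=A_1\omega$ yields the same estimates, which proves~(\textit{ii}).

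For~(\textit{iii}), apply Theorem~\ref{tho:public} with $\omega=\theta$, $E_j=\mathcal{Z}_j$, $F_1=\R^n$, and $F_j=\mathcal{Z}_j$ for $j\neq 1$. This minimizes every term of~\eqref{eqn:cost} separately. In the two-agent game with $\delta>0$, an affine policy is therefore optimal if and only if $x$ is an affine function of $(y,z_1)$ and $V_{yw|z_2}=0$. These two conditions imply the stated equation, with $K$ the coefficient of $z_1$. Conversely, if the equation holds, then $y=x-Kz_1$ satisfies both.
\end{proof}

The equilibrium policy of~\cite{FSSC} does not use the realization of the side information. We finally ask when affine policies remain optimal if the sender is unable to use it. The \emph{blind game} is the two-agent game in which the sender observes only a linear function $s$ of $\theta$, and the targets are $x=B_1s$ and $w=B_2s$. Policies, including affine ones, are now kernels from $s$ to $y$. We assume that $(s,z_1)$ and $(s,z_2)$ each have a positive-definite covariance, and we put $\Xi_i=V_{ss|z_i}$.

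\begin{theorem} \label{tho:blind}
The following hold for the blind game.
\begin{enumerate}
\item An affine equilibrium exists for all $B_1$, $B_2$, and $\delta\geq 0$ if and only if $\Xi_2\leq\Xi_1$.
\item If $s=(x,w)$, $\Xi_1<\Xi_2$, $\delta>0$, and $V_{xw|z_2}\neq 0$, then no affine policy is an equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu_i=\E\{s\,|\,y,z_i\}$, and let $P_i$ be the covariance of $s-\mu_i$. Write $z_i=H_is+v_i$, where $v_i\sim\mathcal{N}(0,N_i)$ is independent of $s$. Put
\begin{align*}
J_i=H_i^\top N_i^{-1}H_i=\Xi_i^{-1}-V_{ss}^{-1}.
\end{align*}
The statistic $H_i^\top N_i^{-1}z_i$ is sufficient for $s$. Given $(s,y)$, it has law $\mathcal{N}(J_is,J_i)$. Hence $P_i$ depends only on the policy and on $J_i$.

Suppose that $\Xi_2\leq\Xi_1$, and let $\Delta=(J_2-J_1)^{1/2}$. By the preceding observation, we may replace $z_2$ with $(z_1,\Delta s+\eta)$, where $\eta$ is an independent standard Gaussian vector. The malicious agent can then compute $\mu_1$ and $\Delta(s-\mu_1)+\eta$. Estimating $s-\mu_1$ linearly from the latter shows that
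\begin{align*}
P_2\leq\Phi(P_1):=P_1-P_1\Delta(I+\Delta P_1\Delta)^{-1}\Delta P_1,
\end{align*}
with equality for affine policies. So every policy costs at least
\begin{align*}
\min_{0\leq P\leq\Xi_1}\ \trace(B_1PB_1^\top)-\delta\trace(B_2\Phi(P)B_2^\top).
\end{align*}
For a minimizer $P$, let $T=\Xi_1^{-1/2}P\Xi_1^{-1/2}$. With $v$ an independent standard Gaussian vector, the affine policy $y=(I-T)^{1/2}\Xi_1^{-1/2}s+T^{1/2}v$ has $P_1=P$ and attains the bound. This proves sufficiency in~(\textit{i}).

Next, we show that an affine policy is not optimal if
\begin{align} \label{eqn:test}
B_1P_1\neq 0\quad\text{and}\quad\xi^\top P_1\xi<\xi^\top P_2\xi\ \text{ for some }\xi.
\end{align}
After perturbing $\xi$, we may assume that $B_1P_1\xi\neq 0$. Append to $y$ a symbol $b\in\mathbb{B}$, drawn with probability
\begin{align*}
p_b(s)=\tfrac14+\tfrac18\re\big(\bar{b}\,e^{\im\xi^\top s}\big)\in[\tfrac18,\tfrac38].
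\end{align*}
This lowers the error of agent $i$ by
\begin{align} \label{eqn:gain}
\E\bigg\{\sum_{b\in\mathbb{B}}\frac{\|B_i\E\{(s-\mu_i)p_b(s)\,|\,y,z_i\}\|_2^2}{\E\{p_b(s)\,|\,y,z_i\}}\bigg\}.
\end{align}
Given $(y,z_i)$, the law of $s$ is $\mathcal{N}(\mu_i,P_i)$, so
\begin{align*}
\E\{(s-\mu_i)e^{\im\xi^\top s}\,|\,y,z_i\}=\im P_i\xi\,e^{\im\xi^\top\mu_i-\xi^\top P_i\xi/2}.
\end{align*}
The numerators in~\eqref{eqn:gain} therefore sum to $r_i(\xi)/32$, where $r_i(\xi)=\|B_iP_i\xi\|_2^2e^{-\xi^\top P_i\xi}$. Thus~\eqref{eqn:gain} lies between $r_i(\xi)/12$ and $r_i(\xi)/4$. By~\eqref{eqn:test}, $r_2(\lambda\xi)/r_1(\lambda\xi)\to 0$ as $\lambda\to\infty$. Using $\lambda\xi$ in place of $\xi$, with $\lambda$ large, strictly lowers the sender's cost.

Under an affine policy, write $V_{ss|y}=RR^\top$, where $R$ has full column rank. Then
\begin{align} \label{eqn:posterior}
P_i=R(I+R^\top J_iR)^{-1}R^\top.
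\end{align}
For necessity in~(\textit{i}), suppose that $\xi^\top\Xi_1\xi<\xi^\top\Xi_2\xi$ for some $\xi$. Take $B_1=B_2=I$, and assume that there is an affine equilibrium for every $\delta$. Comparison with a constant message gives $\trace(\Xi_2-P_2)\leq\trace(\Xi_1)/\delta$. Since $P_2\leq\Xi_2$, it follows that $P_2\to\Xi_2$ as $\delta\to\infty$. In particular, $R$ is eventually invertible, and~\eqref{eqn:posterior} gives $P_1^{-1}=P_2^{-1}+J_1-J_2\to\Xi_1^{-1}$. Hence~\eqref{eqn:test} holds for large $\delta$, which is a contradiction.

For~(\textit{ii}), note that $J_1>J_2$. If $B_1R\neq 0$, then~\eqref{eqn:posterior} implies~\eqref{eqn:test}. If $B_1R=0$, then $y$ determines $x$, so the policy is no better than $y=x$. It remains to improve on $y=x$. Let $D=V_{xw|z_2}V_{ww|z_2}^{-1}\neq 0$ and $\Lambda=V_{xx|w,z_2}>0$. Under $y=x-\epsilon Dw$, the receiver's error is $O(\epsilon^2)$, and the malicious agent's error is
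\begin{align*}
\trace\Big(\big(V_{ww|z_2}^{-1}+(1-\epsilon)^2D^\top\Lambda^{-1}D\big)^{-1}\Big).
\end{align*}
This has a positive derivative at $\epsilon=0$, so a small $\epsilon>0$ strictly lowers the cost.
\end{proof}

\section{Numerical Examples} \label{sec:example}
In all three examples the sender observes $\theta$. The first consists of $d$ independent copies of the example in~\cite{FSSC}, with $\delta=1$. Write $\theta=(\theta',\theta'')\in\R^d\times\R^d$ and
\begin{align*}
x=\sqrt{0.8}\,\theta'+\sqrt{0.2}\,\theta'',\qquad w=\sqrt{0.2}\,\theta'+\sqrt{0.8}\,\theta'',
\end{align*}
so that $V_{xx}=V_{ww}=I$ and $V_{xw}=0.8I$. When both agents have the same information, the cost is $0.6$ times the difference between their errors in $\theta'$ and in $\theta''$. It is therefore at least $-0.6d$. Without side information, $y=\theta'$ attains this bound, with errors $0.2d$ at the receiver and $0.8d$ at the malicious agent.

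Now give the receiver alone one nonzero scalar measurement $z_1$. By Corollary~\ref{cor:one}, the equilibrium errors become $0$ and $d$, and the value drops to $-d$. In contrast, every affine policy costs at least $-0.6d-1$. To see this, append $z_1$ to an affine message, so that both agents have the same information. The receiver's error is unchanged. The error covariance of $w$ decreases by a matrix of rank at most one that is bounded by $V_{ww}=I$, so the cost rises by at most one. Affine policies thus lose at least $0.4d-1$.

In the second example, $\theta\in\R^2$ and the $k$ agents hold nonzero scalar measurements, no two of which are proportional. Any two agents together know $\theta$, so for $k\geq 3$ nobody has a key that is unknown to the others jointly. Nevertheless, \eqref{eqn:compatible} holds if each $F_i$ is either $\mathcal{Z}_i$ or $\R^2$. One public message can therefore reveal $\theta$ exactly to any chosen set of agents, while leaving the estimates of all the others unchanged.

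The third example has two receivers and no equilibrium. Let $\theta=(\theta_1,\theta_2)$ and $\delta>0$, and consider the following agents.
\begin{center}
\begin{tabular}{cccc}
\hline
Agent & Measurement & Target & Weight\\
\hline
1 & none & $\theta_1$ & $1$\\
2 & $\theta_1$ & $\theta_2$ & $1$\\
3 & none & $\theta_2$ & $-\delta$\\
\hline
\end{tabular}
\end{center}
No policy costs less than $-\delta$. The covariance matrix of $m_0=m_2=\theta$ and $m_1=m_3=(\theta_1,0)$ lies in $\mathcal{X}$ and has $\ell(X)=-\delta$. By Theorem~\ref{tho:main}, the value is $-\delta$. A policy that attained it would make $\theta_1$ a function of $y$, and $\theta_2$ a function of $(y,\theta_1)$. Agent $3$ would then recover $\theta_2$, and the cost would be $0$. Hence the value is not attained.

\section{Conclusions and Future Work} \label{sec:conclusions}
For a sender who sees the listeners' measurements and has a noiseless channel, the quadratic Gaussian privacy game reduces to a semidefinite program, whatever the pattern of side information. Beyond the orthogonality of conditional means, the only constraint on the covariances of the estimates is that a listener who learns another's measurement can reproduce that listener's estimate. This constraint determines both the value and the existence of an equilibrium. Two questions remain open. In the blind game, we have not determined the value when $\Xi_2\leq\Xi_1$ fails. We have also not determined how fast the value can be approached under a limit on the rate or the power of the message.

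\end{document}
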